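# Sharp Limits on Monomial Pruning Inside the Newton Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero diagonal algorithm shortens the list of monomials in a sum-of-squares problem, and it can delete monomials that the Newton polytope method keeps. This paper determines how far inside the polytope such a deletion can occur. For polynomials of arbitrary degree in $n$ variables, the largest possible distance from the boundary has order $\sqrt{n\log n}$. If the polytope has at most $f$ facets, the order is $\sqrt{\log n\cdot\min\{n,\log f\}}$. It follows that a nonnegative circuit polynomial is a sum of squares once its inner exponent is at distance $C\log n$ from the boundary of its Newton simplex, and this order is optimal. It also follows that, for fixed $n$ and degree $2d$, the largest saving over the Newton polytope method is of order $d^{n-1}$ monomials.

## I. Introduction

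A polynomial $p$ is a sum of squares (SOS) exactly when $p=z^TQz$ for a vector of monomials $z$ and a matrix $Q\succeq0$ [2]. The cost of finding $Q$ is governed by the length of $z$, so unnecessary monomials are removed first. The classical rule keeps the exponents that lie in one half of the Newton polytope of $p$ [3].

The zero diagonal algorithm of Seiler, Zheng and Balas [1] instead deletes a monomial whenever its diagonal entry in $Q$ is forced to vanish. Earlier forms of this elimination appear in [4], [5], [6]. It is shown in [1] that the algorithm deletes everything that the classical rule deletes. An example there shows that it can also delete an interior point of the polytope. Each deletion may trigger others, which raises the question of how deep into the polytope the cascade can run.

This paper answers the question up to absolute constants. The depth is bounded independently of the degree and of the number of terms. Its worst-case order is $\sqrt{n\log n}$ for general polytopes and $\log n$ for simplices, and Theorem 5 gives the order for every number of facets. The result is then used to bound the number of monomials saved and to give a sharp SOS criterion for circuit polynomials.

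The closest prior work concerns Reznick's mediated sets [7], which describe the output of the algorithm and decide which nonnegative circuit polynomials are SOS [7], [8]. Powers and Reznick [9] proved that no lattice point is lost when an $n$-dimensional lattice simplex is dilated by an integer factor of at least $\max\{2,n-1\}$. Iliman and de Wolff [8] gave sufficient conditions based on 2-normality. Hartzer, Röhrig, de Wolff and Yürük [10] studied the density of mediated sets by computer. The conditions in [8], [9] are arithmetic restrictions on a simplex, whereas the upper bound proved here holds for every lattice polytope. No bound on the depth seems to have been stated before.

## II. Mediated Sets

The Euclidean norm is written $|\cdot|$, the standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Hoeffding's inequality [12] is used in the following form. If independent random variables take values in intervals of lengths $l_i$, then their sum exceeds its mean by $t\ge0$ or more with probability at most $\exp(-2t^2/\sum l_i^2)$.

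Let $p=\sum_{\alpha\in\mathcal A}c_\alpha x^\alpha$ with all $c_\alpha\neq0$. Its *reduced Newton polytope* is $P:=\frac12\operatorname{conv}\mathcal A$. If $p$ is SOS then $P$ has integer vertices [3], and this property is assumed throughout. Thus $P=\operatorname{conv}T$, where
$$T:=\{\alpha\in\mathbb Z^n: 2\alpha\in\mathcal A\}.$$
Up to translation, every nonempty finite $T\subset\mathbb Z^n$ arises in this way, namely from $p=\sum_{a\in T}x^{2a}$.

The zero diagonal algorithm starts from a finite list of exponents containing $P\cap\mathbb Z^n$. Comparing coefficients of $x^{2\alpha}$ in $p=z^TQz$ gives the equation $Q_{\alpha,\alpha}=0$ precisely when $\alpha\notin T$ and $\alpha$ is not the midpoint of two distinct points of the list. Such points are deleted until none remain.

A finite set $S$ with $T\subseteq S\subset\mathbb Z^n$ is *$T$-mediated* if each point of $S\setminus T$ is the midpoint of two distinct points of $S$. The vertices of $\operatorname{conv}S$ then belong to $T$, so $S\subseteq P$. The union of all $T$-mediated sets is therefore $T$-mediated. It is denoted by $T^*$, and the points of $(P\cap\mathbb Z^n)\setminus T^*$ are called *pruned*.

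A function $F$ on $P\cap\mathbb Z^n$ is *midpoint convex* if
$$\Delta F:=F(\beta+h)+F(\beta-h)-2F(\beta)\ge0$$
whenever $\beta$ and $\beta\pm h$ are in its domain. See [11] for the role of such functions in SOS theory. Two elementary facts are needed.

**Lemma 1.** *The zero diagonal algorithm returns $T^*$.*

**Lemma 2.** *Let $\alpha\in T^*$. There is a random walk in $T^*$ of the form*
$$X_0=\alpha,\qquad X_{t+1}=X_t\pm h(X_t),\tag{1}$$
*with independent fair signs, that stops in $T$ after a finite expected number of steps. Moreover, $F(\alpha)\le\max_TF$ for every midpoint convex $F$.*

Lemma 1 holds because, by induction, no point of $T^*$ is ever deleted, while the final list is $T$-mediated.

For Lemma 2, set $h=0$ on $T$. For $\beta\in T^*\setminus T$, choose $h(\beta)\ne0$ with $\beta\pm h(\beta)\in T^*$. Then $\mathbb E|X_{t+1}|^2\ge\mathbb E|X_t|^2+\Pr[X_t\notin T]$. The walk is bounded, so its expected stopping time is finite. The last claim holds because $F(X_t)$ is a bounded submartingale.

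The walk also recovers the binomial-square decompositions of [7]. A step from $\beta$ increases the conditional mean of $x^{2X_t}$ by $\frac12(x^{\beta+h}-x^{\beta-h})^2$. Hence $\sum_{a\in T}x^{2a}-x^{2\alpha}$ is SOS for every $\alpha\in T^*$. A pruning rule that preserves all SOS decompositions of all polynomials supported in $\mathcal A$ must therefore keep $T^*$. The upper bounds below apply to every such rule.

Finally, let $V=\{a_0,\dots,a_n\}\subset\mathbb N^n$ be affinely independent. A *circuit polynomial* has the form $\sum_ic_ix^{2a_i}+cx^\beta$, where $c_i>0$ and the *inner exponent* $\beta$ is interior to $2\operatorname{conv}V$. The set $V^*+V^*$ is the maximal mediated set of $2V$ in the terminology of [7]. The following criterion is [7, Cor. 4.9], as extended in [8, Thm. 5.2].

**Theorem 1.** *A nonnegative circuit polynomial that is not a sum of monomial squares is SOS if and only if $\beta\in V^*+V^*$.*

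*Example:* Let $n\ge2$ and $T=\{0,\mathbf 1+e_1,\dots,\mathbf 1+e_n\}$. The barycentric coordinates of a lattice point of $P$ differ by integers. Thus the only lattice point other than the vertices is the centroid $\mathbf 1$. It is not the midpoint of two vertices, so it is pruned. For $n=2$ this is the configuration of the Motzkin polynomial.

## III. Pruning Depth

The *depth* of a point of $P$ is its Euclidean distance to $\mathbb R^n\setminus P$. Let $\delta(n,f)$ be the supremum of the depths of pruned points, over all $T\subset\mathbb Z^n$ for which $P$ is $n$-dimensional and has at most $f$ facets. This section bounds $\delta(n,f)$ from above. Define
$$k:=\lceil\log_2(8n+8)\rceil,\qquad N:=2^k.$$

A *midpoint tree* is a complete binary tree with $N$ leaves, labelled by points of $\mathbb R^n$, in which each internal label is the average of its two children. Such trees go back to Cauchy's proof of the arithmetic-geometric mean inequality. The next lemma moves a tree onto the lattice by randomized rounding [13]. For a nonempty finite set $U$ of unit vectors, put
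$$E_U:=\Big\{\eta\in\mathbb R^n:\ |\eta|_\infty\le k,\ \ u^T\eta\le\sqrt{k\ln(N|U|)}\ \text{ for all }u\in U\Big\}.$$

**Lemma 3.** *Given a midpoint tree with root in $\mathbb Z^n$, there is a midpoint tree with the same root and all labels in $\mathbb Z^n$ whose leaves differ from the given leaves by vectors in $E_U$.*

*Proof.* At each internal node, the two children differ from their parent by $\pm h$ for some $h\in\mathbb R^n$. Round every coordinate of every such $h$ to an adjacent integer, independently and without bias. Rebuild the tree from the root using the rounded vectors.

The displacement $\eta$ of a leaf is a signed sum of $k$ rounding errors, so $|\eta|_\infty\le k$. For $u\in U$, the number $u^T\eta$ is a sum of $kn$ independent centered variables whose squared ranges sum to at most $k$. It exceeds $\sqrt{k\ln(N|U|)}$ with probability at most $(N|U|)^{-2}$. A union bound over the leaves and over $U$ completes the proof. ∎

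The leaves cannot be placed at the vertices of $P$, since rounding could push them outside. They are instead placed halfway to the vertices, where one more midpoint relation absorbs the error.

**Theorem 2.** *Let $P$ be $n$-dimensional with $f$ facets. A point $\alpha\in P\cap\mathbb Z^n$ belongs to $T^*$ if any one of the following holds:*

1. *$\alpha+[-8k,8k]^n\subseteq P$;*
2. *$\alpha$ has depth at least $8\sqrt{k\ln(Nf)}$;*
3. *$\alpha$ has depth at least $\delta_n:=16\sqrt{k\ln(5^nN)}$.*

*Proof.* Translate so that $\alpha=0$. In each case there is a set $U$ with $E_U\subseteq\frac18P$. In case 1, any $U$ works. In case 2, take the outer unit normals of the facets. In case 3, take a $\frac12$-net of the unit sphere with at most $5^n$ points, for which $|\eta|\le2\max_{u\in U}u^T\eta$.

Let $G:=\frac14P\cap\mathbb Z^n$ and fix $\gamma\in G$. By Carathéodory's theorem, $4\gamma=\sum_{i=0}^n\mu_ia_i$ is a convex combination of points $a_i\in T$. Put $m_i:=\lfloor N\mu_i/2\rfloor$ and $m:=\sum m_i$, so that $1\le m\le N/2$. Label $m_i$ leaves by $a_i/2$, and call these the *outer* leaves. Label the other $N-m$ leaves by
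$$b:=\frac1{N-m}\sum_{i=0}^n\Big(\frac{N\mu_i}2-m_i\Big)\frac{a_i}2 .$$
The coefficients of the $a_i$ here are nonnegative and sum to at most $(n+1)/N\le\frac18$. Hence $b\in\frac18P$. The average of all the leaves is $\gamma$.

Apply Lemma 3. A leaf that is not outer becomes a lattice point $b+\eta\in\frac14P$, which is a point of $G$. An outer leaf becomes a lattice point $a_i/2+\eta$. It is the midpoint of $a_i\in T$ and $2\eta$, and $2\eta$ is a lattice point of $\frac14P$, hence a point of $G$.

Construct one such tree for each $\gamma\in G$. Let $S$ consist of $T$ and all labels of these trees, so that $G\subseteq S$. Suppose that some $\beta\in S\setminus T$ is not the midpoint of two distinct points of $S$. Then all descendants of a node labelled $\beta$ are labelled $\beta$, so $\beta$ labels a leaf. If this leaf is not outer, then $\beta\in G$, and $\beta$ labels every leaf of its own tree. In either case $\beta$ labels an outer leaf. Thus $\beta$ is the midpoint of a point of $T$ and a point of $G$. These two points are distinct because $\beta\notin T$, which is a contradiction.

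Hence $S$ is $T$-mediated and $0\in G\subseteq T^*$. ∎

## IV. Deep Pruning in Simplices

This section and the next show that Theorem 2 is sharp. In both constructions, $n$ is assumed to exceed a sufficiently large absolute constant, and
$$s:=\lfloor n^{1/4}\rfloor,\qquad R:=2n^{300},\qquad Y:=nR,\qquad D:=(s+1)Y.$$
Points are written $(y,y')\in\mathbb R^s\times\mathbb R^m$. An $m\times s$ matrix $\Xi$, with entries in $\{0,\dots,R-1\}$ and rows $\xi_j^T$, defines the *slack*
$$\sigma:=y'-\Xi y/D.$$
A lattice step $h=(v,v')$ changes the slack by a vector $\eta$ with
$$\eta_j\equiv-\xi_j^Tv/D\pmod 1.\tag{2}$$
The matrix is chosen so that the walk (1) cannot carry $y$ to a vertex without exhausting the slack.

In this section $m:=n-s$. The construction rests on two lemmas. The first is the usual estimate for character sums over a random set, as in [14]. The second is an anticoncentration bound for sequences that at most double at each step. In it, $c_0,c_1,\dots$ are independent random variables equal to $1,-1,0$ with probabilities $\frac18,\frac18,\frac34$.

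**Lemma 4.** *There is a matrix $\Xi$ such that*
$$\chi(v):=\frac1m\sum_{j=1}^m\cos(2\pi\xi_j^Tv/D)\le\frac2s$$
*for every $v\in\mathbb Z^s$ having a coordinate with $n^2\le|v_i|\le D/2$.*

**Lemma 5.** *Let $u_0,\dots,u_\tau$ be nonnegative integers with $u_0=Y$, $u_\tau=D$ and $u_{t+1}\le2u_t$. Put $a_t:=u_{t+1}-u_t$. There is a set of indices $I$ such that $\sum_{t\in I}|a_t|\le D/4$ and*
$$\Pr\Big[\Big|\sum_{t\in I}c_ta_t\Big|\le n^2\Big]\le\Big(\frac{16}s\Big)^{1/100}+\frac8n .$$

*Proof of Lemma 4.* Choose the entries independently and uniformly. Summing a geometric series in the $i$th entry gives
$$\mathbb E\chi(v)\le\frac{D}{2R|v_i|}\le\frac1s.$$
By Hoeffding's inequality, $\chi(v)>2/s$ with probability at most $e^{-m/(2s^2)}$. The value $\chi(v)$ depends only on $v$ modulo $D$, and $D^se^{-m/(2s^2)}<1$. ∎

*Proof of Lemma 5.* Let $2Y\le b\le D$. Until the sequence first reaches a value $\ge b$, every increment is less than $b$. The increments lying in $(0,b]$ therefore sum to at least $b-Y\ge b/2$. Since $\frac18\sum_{l\ge0}2^{-l/2}<\frac12$, there is an $l\ge0$ such that at least $2^{l/2}/8$ increments lie in $(2^{-l-1}b,2^{-l}b]$.

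Start with $b_0:=D$. While $b_{j-1}\ge16Y$, apply this observation with $b=b_{j-1}/8$. Let $I_j$ index exactly $N_j:=\lceil2^{l/2}/8\rceil$ of the increments found, and set $b_j:=2^{-l-1}b$. Using $N_j\le2^l\le64N_j^2$ gives
$$b_j<a_t\le2b_j\ \ (t\in I_j),\qquad\sum_{t\in I_j}a_t\le\frac{b_{j-1}}8,\qquad16\le\frac{b_{j-1}}{b_j}\le(2N_j)^{10}.\tag{3}$$
The process ends at an index $K$ with $\frac12\le b_K<16Y$, the lower bound holding because the increments are integers. The sets $I_j$ are disjoint. Let $I$ be their union. By (3), the increments indexed by $I_{j+1}\cup\dots\cup I_K$ sum to at most $b_j/4$. The case $j=0$ is the first claim.

Let $S_j:=\sum_{t\in I_j}c_ta_t$, and let $J$ be a closed interval of length $b_j$. Conditioning on all but one $c_t$ gives $\Pr[S_j\in J]\le\frac34$. Erdős's Littlewood–Offord theorem [15] states that a sum of $N'$ numbers exceeding $b_j$, with independent fair signs, lies in $J$ with probability at most
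$$2^{-N'}\binom{N'}{\lfloor N'/2\rfloor}\le(N'+1)^{-1/2}.$$
Apply it conditionally on the set of $t\in I_j$ with $c_t\neq0$. The size $N'$ of this set is binomial, and $\mathbb E(N'+1)^{-1}\le4/(N_j+1)$. Therefore
$$\Pr[S_j\in J]\le\min\Big\{\frac34,\frac2{\sqrt{N_j+1}}\Big\}\le(2N_j)^{-1/10}\le\Big(\frac{b_j}{b_{j-1}}\Big)^{1/100}.\tag{4}$$
The middle inequality uses the first term for $N_j\le8$ and the second for $N_j\ge9$.

If $S_1+\dots+S_K$ lies in a given closed interval of length $b_K/2$, then each partial sum $S_1+\dots+S_j$ lies in a fixed closed interval of length $b_j$. Reveal $S_1,S_2,\dots$ in order and apply (4). The product telescopes, so this event has probability at most $(b_K/D)^{1/100}$. The interval $[-n^2,n^2]$ is covered by at most $1+4n^2/b_K$ intervals of length $b_K/2$. Finally,
$$\Big(1+\frac{4n^2}{b_K}\Big)\Big(\frac{b_K}D\Big)^{1/100}\le\Big(\frac{16Y}D\Big)^{1/100}+\frac{8n^2}{D^{1/100}}\le\Big(\frac{16}s\Big)^{1/100}+\frac8n.\qquad∎$$

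The next proof joins the two lemmas through the Fourier link between products of cosines and random sums, familiar from the work of Halász [16].

**Theorem 3.** *Let $r:=(\ln s)/1000$. There is a lattice simplex $P\subset\mathbb R^n$, with vertex set $T$, having a pruned point $\alpha$ such that $\alpha+[-r/2,r/2]^n\subseteq P$.*

*Proof.* Take $\Xi$ from Lemma 4 and define
$$P:=\Big\{(y,y'):\ y\ge0,\ \ \sigma\ge0,\ \ \sum_iy_i+\sum_j\sigma_j\le D\Big\}.$$
Its vertices are the lattice points $0$, $(De_i,\Xi e_i)$ and $(0,De_j)$. Let $\alpha$ be the lattice point with $y=Y\mathbf 1$ and $r\le\sigma_j<r+1$ for all $j$. Since $sR\le D$, changing each coordinate by at most $r/2$ changes each $\sigma_j$ by at most $r$. Also $n(2r+1)\le Y=D-sY$. Hence the stated cube lies in $P$.

Suppose that $\alpha\in T^*$, and run the walk (1). Let $v_t$ be the $y$-part of $h(X_t)$, and let $\eta_t$ be the corresponding change of slack. For each $j$, the process
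$$e^{-5\sigma_j(X_t)}\prod_{t'<t}\frac1{\cosh(5\eta_{t',j})}$$
is a bounded martingale. Since $\sigma_j\ge0$ on $P$, it follows that
$$e^{-5(r+1)}\le\mathbb E\prod_t\frac1{\cosh(5\eta_{t,j})}.$$
For all real $\theta$,
$$\frac1{\cosh5\theta}\le\frac1{1+\sin^2\pi\theta}\le1-\tfrac12\sin^2\pi\theta=:\phi(\theta).$$
The function $\phi$ is even, has period 1 and takes values in $[\frac12,1]$. Using (2) and averaging over $j$ gives
$$e^{-5(r+1)}\le\mathbb E\,\Pi,\qquad\text{where}\quad\Pi:=\frac1m\sum_{j=1}^m\prod_t\phi(\xi_j^Tv_t/D).\tag{5}$$

The sum $\sum_iy_i$ is also a martingale. Thus, with probability $sY/D=s/(s+1)$, the walk ends at a vertex with $y=De_i$ for some $i$. Fix such a path and this $i$. Changing the sign of $v_t$ does not affect $\Pi$, so take $v_t$ to be the actual increment of $y$. The coordinate $y_i$ goes from $Y$ to $D$. It at most doubles at each step, because the opposite step also stays in $P$. Let $I$ be the set given by Lemma 5 for this coordinate.

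Now $\phi(\theta)=\frac34+\frac14\cos2\pi\theta$ is the characteristic function of $c_t$ at $2\pi\theta$. Dropping the factors with $t\notin I$ therefore gives
$$\Pi\le\mathbb E_c\,\chi\Big(\sum_{t\in I}c_tv_t\Big)\le\frac2s+\Big(\frac{16}s\Big)^{1/100}+\frac8n .$$
Indeed, the $i$th coordinate of the argument has absolute value at most $D/4$. Lemma 4 applies unless this absolute value is below $n^2$, and Lemma 5 bounds the probability of that exception.

On the remaining paths, which have probability $1/(s+1)$, use $\Pi\le1$. Thus $\mathbb E\,\Pi=O(s^{-1/100})$. The left side of (5) equals $e^{-5}s^{-1/200}$, which is a contradiction for large $n$. ∎

## V. Deep Pruning in General Polytopes

Additional facets allow deeper pruning. Keep $s,R,Y,D$ as in Section IV, and let $q$ be an integer with $64\ln n\le q\le n/2$. In this section
$$g:=\lfloor(n-s)/q\rfloor,\qquad m:=gq\ge n/4,$$
and the indices $1,\dots,m$ are split into $g$ blocks of size $q$.

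For a nonzero $v\in\mathbb Z^s$ with $|v|_\infty\le D/2$, put
$$\epsilon(v):=\tfrac18\min\{1,R|v|_\infty/D\}.$$
An index $j$ *detects* $v$ if $\xi_j^Tv/D$ is at distance at least $\epsilon(v)$ from $\mathbb Z$. A block is *bad* for $v$ if fewer than $q/8$ of its indices detect $v$.

**Lemma 6.** *There is a matrix $\Xi$ such that, for every such $v$, fewer than $g/s$ blocks are bad.*

*Proof.* Choose the entries independently and uniformly. Fix $v$, and let $\theta:=|v|_\infty/D=|v_i|/D$. Put $l:=R/2$ if $R\theta\le1$, and $l:=\lfloor1/(2\theta)\rfloor$ otherwise. Then $1\le l\le R/2$ and $2\epsilon(v)\le l\theta\le\frac12$.

Fix all entries of $\xi_j$ except the $i$th. Of two values of this entry that differ by $l$, at least one makes $j$ detect $v$. There are at least $R/2$ such pairs, and each value occurs in at most two of them. Hence $j$ detects $v$ with probability at least $\frac14$. By Hoeffding's inequality, a block is bad with probability at most $e^{-q/32}$.

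Let $b:=\lceil g/s\rceil$. Since $g\le e^{q/64}$, the probability of $b$ or more bad blocks is at most
$$g^be^{-qb/32}\le e^{-qb/64}\le e^{-m/(64s)}.$$
There are at most $(D+1)^s$ vectors $v$, and $(D+1)^se^{-m/(64s)}<1$. ∎

The certificate of pruning will be a midpoint convex function. It is the sum of an entropy, which is concave, and a convex function of the slack, which makes up the loss on every lattice step.

**Theorem 4.** *Let $\rho:=\lfloor\sqrt{\ln s}/300\rfloor$. There is a lattice polytope in $\mathbb R^n$, with vertex set $T$ and at most $n2^q$ facets, having a pruned point of depth at least $\rho\sqrt q/4$.*

*Proof.* Take $\Xi$ from Lemma 6, and define in $\mathbb R^{s+m}$
$$P:=\Big\{(y,y'):\ y\ge0,\ \ \sum_iy_i\le D,\ \ \sum_{j\in B}|\sigma_j|\le\rho q\ \text{ for each block }B\Big\}.$$
In the coordinates $(y,\sigma)$ this is the product of a simplex and $g$ cross-polytopes, so it has $s+1+g2^q$ facets. At a vertex, both $y/D$ and $\sigma$ are integral. Hence the vertices are lattice points.

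Let $\alpha$ be a lattice point with $y=Y\mathbf 1$ and all $|\sigma_j|\le\frac12$. A move of length $t\le\rho\sqrt q/4$ keeps $y$ in its simplex. It changes $\sum_{j\in B}|\sigma_j|$ by at most
$$\big(\sqrt q+q\sqrt s\,R/D\big)t\le2\sqrt q\,t\le\rho q/2.$$
Since $\rho\ge1$, the point $\alpha$ has the required depth.

Put $\lambda_i:=y_i/D$ and $\lambda_0:=1-\sum_{i\ge1}\lambda_i$. Let $\psi$ be the convex function equal to $t^2$ for $|t|\le17\rho$ and to $34\rho|t|-(17\rho)^2$ otherwise. Define
$$H:=-\sum_{i=0}^s\lambda_i\ln\lambda_i,\qquad\Psi_B:=\frac1q\sum_{j\in B}\psi(\sigma_j),\qquad\Phi:=\ln\Big(\frac1g\sum_Be^{\Psi_B}\Big).$$
The functions $\Psi_B$ and $\Phi$ are convex. Since $\psi(t)\le34\rho|t|$, they take values in $[0,34\rho^2]$ on $P$.

It is shown next that $F:=H+2048\,\Phi$ is midpoint convex. Consider lattice points $\beta$ and $\beta\pm(v,v')$ of $P$. If $v=0$, then $\Delta H=0$ and $\Delta\Phi\ge0$. Otherwise $1\le|v|_\infty\le D/2$. Write $\epsilon:=\epsilon(v)$.

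Let $\nu$ be the change in $\lambda$. Then $|\nu_i|\le\lambda_i$, and
$$\sum_i|\nu_i|\le\min\{1,2s|v|_\infty/D\}\le64\epsilon^2,$$
where the last step uses $R^2\ge2sD$ and $|v|_\infty\ge1$. For $|t|\le1$,
$$(1+t)\ln(1+t)+(1-t)\ln(1-t)\le2|t|.$$
Applying this with $t=\nu_i/\lambda_i$ for each $\lambda_i>0$ gives
$$\Delta H\ge-2\sum_i|\nu_i|\ge-128\epsilon^2.\tag{6}$$

Now let $B$ be a block that is not bad for $v$. At most $q/16$ of its indices have $|\sigma_j(\beta)|>16\rho$. By (2), at least $q/16$ of its indices have both $|\sigma_j(\beta)|\le16\rho$ and $|\eta_j|\ge\epsilon$. The second difference of a convex function is nondecreasing in the step length, so each of these indices gives $\Delta\psi\ge2\epsilon^2$. Thus $\Delta\Psi_B\ge\epsilon^2/8$.

Let $\omega_B$ be the probability weights proportional to $e^{\Psi_B(\beta)}$. Each is at most $e^{34\rho^2}/g\le s/(2g)$, so the bad blocks have total weight at most $\frac12$. Jensen's inequality, applied at each of the two neighbors of $\beta$, gives
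$$\Delta\Phi\ge\sum_B\omega_B\,\Delta\Psi_B\ge\epsilon^2/16.\tag{7}$$
Inequalities (6) and (7) yield $\Delta F\ge0$.

At a vertex of $P$, the entropy vanishes and $F\le2048\cdot34\rho^2<\ln s$. On the other hand, $F(\alpha)\ge H(\alpha)=\ln(s+1)$. By Lemma 2, $\alpha$ is pruned.

To reach dimension $n$, multiply $P$ by $[0,2Y]^{n-s-m}$, extend $\alpha$ by entries $Y$, and let $F$ ignore the new coordinates. The depth bound and the properties of $F$ are preserved, and there are at most $n2^q$ facets. ∎

Theorems 2–4 combine to give the main result.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $f\ge n+1$,*
$$c\sqrt{\ln n\cdot\min\{n,\ln f\}}\ \le\ \delta(n,f)\ \le\ C\sqrt{\ln n\cdot\min\{n,\ln f\}}.$$
*If depth is measured in the maximum norm instead, the supremum lies between $c\ln n$ and $C\ln n$ for every $f\ge n+1$.*

*Proof.* The upper bounds follow from Theorem 2, since $k$ and $\ln N$ are $O(\ln n)$. For bounded $n$, the lower bounds follow from the example in Section II.

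Let $n$ be large. Theorem 3 gives the lower bound in the maximum norm. For the Euclidean norm, set
$$q:=\min\{\lfloor n/2\rfloor,\lfloor\log_2(f/n)\rfloor\}.$$
If $q\ge64\ln n$, then $n2^q\le f$ and $\min\{n,\ln f\}\le3q$, so Theorem 4 gives the bound. Otherwise $\ln f=O(\ln n)$, and Theorem 3 gives the bound. ∎

## VI. Applications to SOS Problems

The first application is a criterion that requires no computation of mediated sets.

**Theorem 6.** *There are absolute constants $c,C>0$ with the following properties for every $n\ge2$. A nonnegative circuit polynomial in $n$ variables is SOS if its inner exponent is at distance at least $C\ln n$ from the boundary of its Newton simplex. The statement is false with $c\ln n$ in place of $C\ln n$.*

*Proof.* Round the coordinates of $\beta/2$ independently and without bias to obtain a lattice point $\beta/2+\eta$. Then $\beta/2-\eta$ is also a lattice point. By Hoeffding's inequality, some outcome has $|u^T\eta|\le\sqrt{\ln(2n+2)}$ for all $n+1$ unit facet normals $u$. If $C$ is large, both points satisfy condition 2 of Theorem 2 with $T=V$. Hence $\beta\in V^*+V^*$, and Theorem 1 gives the first claim.

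Conversely, Theorem 3 and the example in Section II provide a simplex with vertices $a_i\in\mathbb N^n$ and a pruned point $\alpha=\sum\mu_ia_i$ of depth at least $c\ln n$. The polynomial $\sum_i\mu_ix^{2a_i}-x^{2\alpha}$ is nonnegative by the arithmetic-geometric mean inequality. By Theorem 1, it can be SOS only if $2\alpha\in V^*+V^*$. Maximality of $V^*$ would then give $\alpha\in V^*$, which is false. ∎

The second application bounds the gain over the Newton polytope method. The *lattice width* of $P$ is the minimum of $\max_{\alpha\in P}u^T\alpha-\min_{\alpha\in P}u^T\alpha$ over nonzero $u\in\mathbb Z^n$.

**Theorem 7.** *If $p$ has degree $2d$, then at most $16kn^2\binom{n+d-1}{n-1}$ lattice points of $P$ are pruned. If $P$ has lattice width $w>0$, then the fraction of its lattice points that are pruned is at most $C_n/w$, where $C_n$ depends only on $n$.*

*Proof.* If $\alpha\pm8kn\,e_i\in P$ for all $i$, then condition 1 of Theorem 2 holds by convexity. On a line parallel to $e_i$, at most $16kn$ lattice points of $P$ fail the requirement for that $i$. For each $i$, at most $\binom{n+d-1}{n-1}$ such lines meet $P\cap\mathbb Z^n$. This proves the first claim.

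By [17], there is a constant $w_n$ such that every convex body in $\mathbb R^n$ of lattice width at least $w_n$ contains a unimodular copy of the standard simplex. Apply this to $(w_n/w)P$. Unimodular maps commute with the passage from $T$ to $T^*$. Hence it may be assumed that $P$ contains a ball of radius $\kappa_nw$, where $\kappa_n>0$ depends only on $n$.

Put $\theta:=(\delta_n+\sqrt n)/(\kappa_nw)$. The claim is trivial if $\theta\ge1$. Otherwise let $P_\pm$ be $P$ scaled by $1\pm\theta$ about the center of the ball. Every point of $P_-$ has depth at least $\delta_n+\sqrt n$ in $P$. By Theorem 2, the unit cubes centered at the points of $T^*$ cover $P_-$. The unit cubes centered at the lattice points of $P$ lie in $P_+$. Comparing volumes gives
$$\frac{|T^*|}{|P\cap\mathbb Z^n|}\ge\Big(\frac{1-\theta}{1+\theta}\Big)^n\ge1-2n\theta.\qquad∎$$

*Example:* For $n\ge2$ and $d\ge3$, consider
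$$p=1+x_1^4x_2^2+x_1^2\big(x_2^{2d-2}+\dots+x_n^{2d-2}\big).$$
The slices $\alpha_1=0$ and $\alpha_1=2$ of $P$ are single points, and their midpoint is not integral. Thus every nontrivial midpoint relation among lattice points lies within the slice $\alpha_1=1$. The points of $T^*$ in that slice must then lie in the convex hull of the points of $T$ there, so they satisfy $\alpha_2+\dots+\alpha_n=d-1$.

All $\binom{n+d-4}{n-1}$ points of $\mathbb N^n$ with $\alpha_1=1$, $\alpha_2\ge1$ and $\alpha_2+\dots+\alpha_n\le d-2$ belong to $P$ and are therefore pruned. Hence the order $d^{n-1}$ in Theorem 7 is attained for every fixed $n\ge2$.

## VII. Conclusions

The zero diagonal algorithm and the Newton polytope method can disagree only in a boundary layer whose thickness is bounded independently of the degree. This paper determined the worst-case thickness, up to absolute constants, for every dimension and every number of facets. It has order $\log n$ for simplices and $\sqrt{n\log n}$ in general. The same analysis gives the sharp order of the depth at which nonnegative circuit polynomials become SOS, and of the number of monomials that can be saved in fixed dimension. The constants were not optimized. The lower-bound constructions are probabilistic and require very large $n$, so they do not predict the depth in small practical problems.
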